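# Splitting Once: Near-Optimal Label-Free Filter Partitions for Lottery Tickets in Wide One-Hidden-Layer CNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

LoFT pretrains a convolutional network by dealing its filters at random to several workers, training the pieces separately, and dealing again. The aim is to end with the same largest filters, or *ticket*, as dense training. Its guarantee needs a new deal after every gradient step, and its error bound does not vanish as the width $m$ grows.

We ask how much a better deal can achieve. We use the model of the LoFT analysis (one hidden ReLU layer, frozen output layer, squared loss), fix the images and the number of workers, and let $m\to\infty$. We construct one split, computed without labels, after which the workers train in isolation. Take any initialization scale $m^{-1/2}\le\kappa\le1$ and any fixed number of steps. With high probability, for all bounded labels, the squared distance to gradient descent is $\tilde O(1/m)$, and the ticket has $\tilde O(1/(\kappa\sqrt m))$ wrong filters on average over pruning ratios. On a two-pixel example, both rates are optimal up to logarithms for worst-case labels, while a random split has $\Omega(\sqrt m)$ wrong filters. For fixed $\kappa$, a positive definite tangent kernel, a small step size and filters of dimension at least two, the ticket stays exact at almost every pruning ratio however long training runs. Our constants are exponential in the size of the data.

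## 1 Introduction

A lottery ticket (Frankle and Carbin, 2019) is usually found by training a dense network and keeping its largest weights. The LoFT algorithm of Wang et al. (2023) makes this pretraining cheaper for convolutional neural networks (CNNs). It partitions the filters among $S$ workers, lets each worker train its own narrow network, and periodically merges and repartitions them.

Two questions govern such a method: *"How often must the filters be dealt again?"* and *"How close does the result come to dense training?"*

On the first, Wang et al. argue that a single split may lose the ticket, because filters on different workers never interact. On the second, they analyze a one-hidden-layer CNN with $m$ filters and initialization scale $\kappa$, drawing fresh random masks at each of $T$ steps of size $\eta$. For fixed data, they bound the squared deviation from gradient descent (GD) by $O(\kappa^{-1}m^{-1/4}+\eta^2T/S)$. They do not derive a bound on the number of wrong filters in the ticket.

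**Our approach and contributions.** We leave the local training unchanged and design the partition.

> *Can one split, chosen before the labels are seen, reproduce the ticket of dense training? What is the smallest error that such a split can have?*

In this model, GD translates the filters in groups, and each group is a box in pre-activation coordinates. The labels determine which boxes occur. Discrepancy theory, however, lets us share all boxes almost evenly at once. For fixed images, fixed $S$ and large $m$, this gives three results.

- **One split tracks GD.** For a fixed number of steps and $m^{-1/2}\le\kappa\le1$, the squared deviation is $\tilde O(1/m)$, uniformly over bounded labels. Once $\kappa$ exceeds the feature-learning scale $m^{-1/2}$ by a polylogarithmic factor, the ticket is *identical* to the dense ticket at almost every pruning ratio (Theorem 1 and Corollary 1).
- **In the kernel regime, the horizon is unlimited.** With a small step size and filters of dimension at least two, the workers can train to convergence and still recover the ticket at almost every pruning ratio (Theorem 2).
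- **The fixed-horizon rates are optimal up to logarithms.** On an explicit example, every split has labels on which it does no better. A random split has $\Omega(\sqrt m)$ wrong filters there after one step (Theorem 3).

## 2 Preliminaries

There are $n$ images, and image $i$ has patches $x_{i1},\dots,x_{ip}\in\mathbb R^d$. Filter $r\in[m]$ has a trainable weight $w_r\in\mathbb R^d$ and frozen output signs $a_r\in\{\pm1\}^p$. Let $\sigma$ be the ReLU. Define $\phi(v,a)\in\mathbb R^n$ and its Jacobian $J(v,a)\in\mathbb R^{n\times d}$ by

$$\phi(v,a)_i=\frac1p\sum_j a_j\,\sigma(\langle v,x_{ij}\rangle),\qquad J(v,a)_{i,\cdot}=\frac1p\sum_j a_j\,\mathbb I\{\langle v,x_{ij}\rangle\ge0\}\,x_{ij}^\top .$$

We write $\phi_r(v)=\phi(v,a_r)$ and $J_r(v)=J(v,a_r)$.

A *split* is a partition $P_1,\dots,P_S$ of $[m]$ into equal parts, where $S\ge2$ divides $m$. Worker $s$ outputs $u^s=m^{-1/2}\sum_{r\in P_s}\phi_r(w_r)$, and the merged network outputs $u=\frac1S\sum_su^s$. Hats mark the dense run, which starts from the same weights and uses the same factor $1/S$.

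In the rescaled weights $v=\sqrt m\,w$, the two runs with labels $y\in\mathbb R^n$ are

$$v_{r,t+1}=v_{r,t}-\eta J_r(v_{r,t})^\top e^s_t\quad(r\in P_s),\qquad e_t^s=\frac1m\sum_{r\in P_s}\phi_r(v_{r,t})-y,\tag{1}$$

$$\hat v_{r,t+1}=\hat v_{r,t}-\eta J_r(\hat v_{r,t})^\top\hat e_t,\qquad \hat e_t=\frac1{Sm}\sum_{r=1}^m\phi_r(\hat v_{r,t})-y.\tag{2}$$

These are the scalings in Appendix C of Wang et al. (2023), applied to the disjoint partitions of their Algorithm 1. Run (1) is LoFT with a single synchronization round. We abbreviate $v_r=v_{r,0}=\hat v_{r,0}$.

The *ticket of size $k$* is the set of the $k$ filters of largest norm, with ties broken by index. Let $M_t(k)$ count the filters of the dense ticket at step $t$ that are missing from the ticket of (1). We measure three errors:

$$\mathcal D_t=\|W_t-\hat W_t\|_F^2+\eta\sum_{t'<t}\|u_{t'}-\hat u_{t'}\|^2,\qquad \mathcal E_t=\frac1m\sum_r\|v_{r,t}-\hat v_{r,t}\|,\qquad \bar M_t=\frac1m\sum_{k=1}^mM_t(k).$$

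Here $W_t$ has rows $w_{r,t}$, so $\mathcal D_t$ is the quantity bounded by Wang et al.

Spearman's footrule between the two rankings equals $2m\bar M_t$. Call a pair of filters *inverted* if the rankings order it differently, and let $\mathrm{Inv}_t$ count such pairs. The inequality of Diaconis and Graham (1977) gives

$$\mathrm{Inv}_t/2\le m\bar M_t\le \mathrm{Inv}_t.\tag{3}$$

## 3 Identifying a Good Split Before Training

> *Which sets of filters must be shared evenly for every worker to behave like the dense network?*

### 3.1 Gradient descent translates boxes

A *box* is a set of the form

$$\{(v,a):a=a^0,\ \langle v,x_{ij}\rangle\in I_{ij}\text{ for all }i,j\},$$

where the $I_{ij}$ are arbitrary intervals. Filter $r$ lies in a box if $(v_r,a_r)$ does.

The *type* of $(v,a)$ consists of $a$ and the bits $\mathbb I\{\langle v,x_{ij}\rangle\ge0\}$. There are at most $N=2^{p+np}$ types. The Jacobian depends only on the type $\theta$, so we also write it as $J_\theta$.

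**Lemma 1.** *For every $y$ and $t\ge1$, the filters are partitioned by at most $N^t$ boxes, on each of which $\hat v_{r,t}-v_r$ is constant.*

*Proof.* Given types $\theta_0,\dots,\theta_{t-1}$, put $b_0=0$ and $b_{t'+1}=b_{t'}-\eta J_{\theta_{t'}}^\top\hat e_{t'}$. By induction, filter $r$ passes through these types in (2) exactly when $(v_r+b_{t'},a_r)$ has type $\theta_{t'}$ for all $t'<t$. These conditions fix $a_r$ and restrict each $\langle v_r,x_{ij}\rangle$ to an intersection of half-lines. When they hold, $\hat v_{r,t}=v_r+b_t$. ∎

### 3.2 Balanced splits

Put $\chi_r^s=\mathbb I\{r\in P_s\}-1/S$. A split is *$K$-balanced* if, for every $s$ and every box $Q$,

$$\Big|\sum_{r\text{ in }Q}\chi_r^s\Big|\le K\qquad\text{and}\qquad\Big\|\sum_r\chi_r^s\phi_r(v_r)\Big\|\le K.\tag{4}$$

The first condition is an instance of Tusnády's problem on the discrepancy of boxes. The second equalizes the initial outputs. For constant $\kappa$, a single term in that sum has size about $\sqrt m$, so it needs a separate and much finer correction.

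## 4 The Split-Once Algorithm

> **Algorithm 1: Split-once LoFT**
>
> 1. **Input:** the patches, the initialization, $S$ workers, $T$ steps.
> 2. Set aside a reserve of $\mathrm{polylog}(m)$ filters, and deal it evenly by index.
> 3. Deal the other filters by Beck–Fiala rounding, so that every box is shared almost evenly.
> 4. Exchange reserve filters between workers to match their initial outputs.
> 5. Each worker runs $T$ steps of (1) alone.
> 6. Merge the filters and prune by norm.

Appendix B specifies lines 2–4. They use neither the labels, the step size, $T$ nor the pruning ratio. For fixed images, they take polynomially many arithmetic operations in $m$.

## 5 Theoretical Results

**Assumption 1** (Training data). *The patches are fixed and satisfy $\|x_{ij}\|\le1$. The labels lie in $[-B,B]^n$. The numbers $B$, $S$ and $\eta\in(0,1]$ are fixed.*

**Assumption 2** (Initialization). *Independently, $w_{r,0}\sim\mathcal N(0,\kappa^2I)$ and $a_r$ is uniform on $\{\pm1\}^p$, where $m^{-1/2}\le\kappa\le1$.*

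Positive constants $C,c$ may depend on the patches, $B$, $S$ and $\eta$. All statements are for sufficiently large $m$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and put $\Gamma=\exp\big(CT(T+\ln\ln m)\big)$. With probability at least $1-1/m$, Algorithm 1 satisfies the following for all labels and all $1\le T\le c\sqrt{\ln m}$:*

$$\mathcal D_T\le\frac\Gamma m,\qquad\mathcal E_T\le\frac\Gamma m,\qquad\max_kM_T(k)\le\Gamma,\qquad\bar M_T\le\frac{\Gamma}{\kappa\sqrt m}.$$

For fixed $T$, the factor $\Gamma$ is polylogarithmic. No assumption on the tangent kernel is needed. Since $M_T(k)$ is a nonnegative integer, Markov's inequality gives exact recovery.

**Corollary 1.** *Fix $T$, and suppose in addition that $\kappa\sqrt m\ge(\ln m)^{2CT}$. On the event of Theorem 1, for each label vector, the two tickets are identical for all but $o(m)$ sizes $k$.*

For unlimited horizons we use the kernel $H^\infty=\mathbb E[J_r(v_r)J_r(v_r)^\top]$ and its least eigenvalue $\lambda_0$.

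**Theorem 2.** *Let Assumptions 1 and 2 hold with $\kappa$ fixed, $d\ge2$, $\lambda_0>0$ and $\eta\le1/n$. Constants may now depend on $\kappa$. With probability at least $1-1/m$, Algorithm 1 satisfies the following for all labels and all $t\ge0$:*

$$\mathcal D_t\le m^{-1/2}e^{-c\sqrt{\ln m}},\qquad\bar M_t\le e^{-c\sqrt{\ln m}}.$$

The lower bounds use one image with two pixels and $1\times1$ filters.

**Theorem 3.** *Let $n=d=1$ and $p=2$, with patches $4/5$ and $-3/5$. Let Assumptions 1 and 2 hold with $B=3$. With probability at least $0.9$, every split satisfies both of the following.*

*(i) $\sup_y\mathcal D_2\ge c/m$ and $\sup_y\bar M_3\ge c/(\kappa\sqrt m)$.*

*(ii) $\max\{\mathcal E_2,\mathcal E_3\}\ge c/m$ on a set of labels of Lebesgue measure at least $c$.*

*A uniformly random split, independent of the initialization, satisfies the following with probability at least $0.9$.*

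*(iii) $\bar M_1\ge c\sqrt m$ for all labels.*

**Remarks.** Parts (i) and (ii) allow unlimited computation in choosing the split. They apply to any version of LoFT whose first partition ignores the labels and is held for three steps. Part (i) concerns worst-case labels, as Theorem 1 does. Together they show that, for a fixed horizon of at least three steps and worst-case data, the threshold for $\sup_y\max_{t\le T}\bar M_t\to0$ lies at $\kappa=m^{-1/2}$, up to logarithms.

Exact recovery occurs even when training changes the ticket substantially. On the example, one dense step replaces $\Omega(\sqrt m/\kappa)$ filters of the initial ticket on average, provided $|y-\hat u_0|\ge1$ (Appendix E.1). At the smallest scale in Corollary 1, this is $m/\mathrm{polylog}(m)$ filters.

The proofs are in the appendices.

## 6 Related Work

LoFT builds on independent subnetwork training (Yuan et al., 2022), which also resamples its partitions. Liao and Kyrillidis (2022) prove that the loss converges to a neighborhood of zero under random masks, including disjoint masks with local steps. Shulgin and Richtárik (2023) characterize the bias of such methods on quadratics. Chizat et al. (2025) derive the mean-field limits of dropout. In all of these works the masks are random.

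The closest result on choosing neurons to preserve a training run is by H.-Y. Wang et al. (2025). They use moment matching to compress a network into one reweighted subnetwork, with very fast rates under an analyticity assumption that excludes ReLU. We instead partition all the filters, without reweighting, and follow each one through a discontinuous update. That discontinuity is the source of Theorem 3(i) and (ii). Related uses of balancing include coresets (Karnin and Liberty, 2019) and the thinning of mean-field particles (Chen et al., 2026).

The ingredients of our split are classical. Dyadic decomposition with Beck–Fiala rounding is Beck's (1981) approach to Tusnády's problem. Nikolov (2017) gives sharper bounds, including for polytopes with fixed facet directions. The reserve uses random subset sums (Lueker, 1998), which Pensia et al. (2020) brought to lottery tickets. Lemma 3 below is a variant of the second-moment arguments of Dyer and Frieze (1989) and Becchetti et al. (2022). Appendix D starts from the kernel argument of Du et al. (2019).

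To our knowledge, the reduction of filter-wise training to box discrepancy, the ticket guarantees and the lower bounds for arbitrary splits are new.

## 7 Conclusion and Discussion

In the model used to justify LoFT, and at large width, one balanced split can replace repeated repartitioning. Over a fixed horizon, its worst-case accuracy is optimal among label-free splits up to logarithms.

The results are asymptotic. Our constants are exponential in $np$, whereas the bound of Wang et al. is polynomial in $n$, and we make no claim at practical widths. We compare tickets as sets of filters and do not study accuracy after fine-tuning. Lemma 1 relies on the frozen output layer. It remains open whether Theorem 3(i) holds for typical labels, and how long one split stays accurate when $\kappa\approx m^{-1/2}$.

## References

- Becchetti, L., da Cunha, A., Clementi, A., d'Amore, F., Lesfari, H., Natale, E., and Trevisan, L. (2022). On the multidimensional random subset sum problem. arXiv:2207.13944.
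- Beck, J. (1981). Balanced two-colorings of finite sets in the square I. *Combinatorica*, 1.
- Beck, J. and Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics*, 3.
- Chen, Z., Kanagawa, H., Briol, F.-X., Oates, C. J., and Mackey, L. (2026). Thinned mean field Langevin dynamics. arXiv:2605.28589.
- Chizat, L., Marion, P., and Yesbay, Y. (2025). Phase diagram of dropout for two-layer neural networks in the mean-field regime. arXiv:2510.07554.
- Diaconis, P. and Graham, R. L. (1977). Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society B*, 39.
- Du, S. S., Zhai, X., Póczos, B., and Singh, A. (2019). Gradient descent provably optimizes over-parameterized neural networks. *ICLR*.
- Dyer, M. E. and Frieze, A. M. (1989). Probabilistic analysis of the multidimensional knapsack problem. *Mathematics of Operations Research*, 14.
- Frankle, J. and Carbin, M. (2019). The lottery ticket hypothesis. *ICLR*.
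- Karnin, Z. and Liberty, E. (2019). Discrepancy, coresets, and sketches in machine learning. *COLT*.
- Liao, F. and Kyrillidis, A. (2022). On the convergence of shallow neural network training with randomly masked neurons. arXiv:2112.02668.
- Lueker, G. S. (1998). Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms*, 12.
- Nikolov, A. (2017). Tighter bounds for the discrepancy of boxes and polytopes. arXiv:1701.05532.
- Pensia, A., Rajput, S., Nagle, A., Vishwakarma, H., and Papailiopoulos, D. (2020). Optimal lottery tickets via SubsetSum. *NeurIPS*.
- Shulgin, E. and Richtárik, P. (2023). Towards a better theoretical understanding of independent subnetwork training. arXiv:2306.16484.
- Wang, H.-Y., Luo, D., Poggio, T., Chuang, I. L., and Ziyin, L. (2025). A universal compression theory for lottery ticket hypothesis and neural scaling laws. arXiv:2510.00504.
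- Wang, Q., Dun, C., Liao, F., Jermaine, C., and Kyrillidis, A. (2023). LoFT: Finding lottery tickets through filter-wise training. *AISTATS*. arXiv:2210.16169.
- Yuan, B., Wolfe, C. R., Dun, C., Tang, Y., Kyrillidis, A., and Jermaine, C. (2022). Distributed learning of deep neural networks using independent subnet training. arXiv:1910.02120.

## A Notation and Properties of the Initialization

Put $\tau=\kappa\sqrt m\in[1,\sqrt m]$, so that $v_r\sim\mathcal N(0,\tau^2I)$, and put $L=\lceil\ln m\rceil$. Constants may change from line to line. An event holds *overwhelmingly* if it fails with probability $m^{-\omega(1)}$.

We have $\phi(v,a)=J(v,a)v$ and $\|J\|\le\sqrt n$, and $\phi$ is $\sqrt n$-Lipschitz in $v$. The vectors $z_r=\phi_r(v_r)/\tau$ are i.i.d., centered and sub-Gaussian. Their law does not depend on $m$ or $\kappa$.

If $Y$ is a sum of independent variables in $[0,U]$, the Chernoff bounds give

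$$\mathbb P(Y\ge6\,\mathbb EY+L^2U)\le2^{-L^2},\qquad\mathbb P(Y\le\mathbb EY/2)\le e^{-\mathbb EY/(8U)}.\tag{5}$$

**Lemma 2.** *The following hold overwhelmingly, for all intervals $I$, nonzero patches $x$, vectors $b,b'$ of norm at most $m$, and $\epsilon\ge1/m$.*

*(a) $\|\hat u_0\|\le L$ and $\max_r\|v_r\|\le\tau L$.*

*(b) At most $C(m|I|/\tau+L^2)$ filters have $\langle v_r,x\rangle\in I$. The same bound holds for $\|v_r+b\|\in I$.*

*(c) At most $CLm^2\epsilon/\tau$ pairs $r\ne r'$ have $\big|\|v_r+b\|-\|v_{r'}+b'\|\big|\le\epsilon$.*

*Proof.* Part (a) follows from sub-Gaussian tails, since $\hat u_0=\frac{\kappa}{S\sqrt m}\sum_rz_r$.

For (b), a given filter satisfies either condition with probability at most $C|I|/\tau$. This is clear for the first. For the second, some coordinate of $w=v_r+b$ has $|w_j|\ge\|w\|/\sqrt d$. With the other coordinates fixed, this restricts $w_j$ to two half-lines. On each, $\|w\|$ is monotone with slope at least $1/\sqrt d$ in absolute value. So $w_j$ must lie in a set of length at most $2\sqrt d|I|$, and we sum over $j$.

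Now apply (5), with a union bound over $b$ and the endpoints of $I$ in grids of mesh $1/m$. By (a), polynomially many grid points suffice. Rounding to the grids lengthens $I$ by at most $C/m$.

For (c), we may assume $\epsilon\le m$ and again pass to grids. Divide $[m]$ into sets $A,A'$ according to one binary digit of the index. Condition on the filters in $A$, which overwhelmingly satisfy (b). The numbers of partners in $A$ of the filters $r'\in A'$ are then independent. Each is at most $U=C(m\epsilon/\tau+L^2)$, and their total mean is at most $Cm^2\epsilon/\tau$.

Since $m^2\epsilon/\tau\ge\sqrt m$, (5) bounds their sum by $Cm^2\epsilon/\tau$. Every ordered pair is counted by one of $O(L)$ choices of $(A,A')$. ∎

## B Constructing a Balanced Split

We show that lines 2–4 of Algorithm 1 overwhelmingly produce an $L^C$-balanced split.

### B.1 Sharing the boxes

We use the theorem of Beck and Fiala (1981) in the following form. Suppose each element of a finite set $A$ lies in at most $D$ members of a family $\mathcal F$, and let $\alpha\in[0,1]$. Then one can find in polynomial time a set $A'\subseteq A$ with

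$$\big||A'\cap F|-\alpha|A\cap F|\big|\le D\qquad\text{for all }F\in\mathcal F.$$

Let $A$ be any set of filters whose size is divisible by $S$. Sort it by each of the $np$ pre-activations. A member of $\mathcal F$ is specified by a sign vector and one dyadic interval of ranks in each order. Then $D\le CL^{np}$, and the filters of $A$ in any box form a disjoint union of at most $CL^{np}$ members of $\mathcal F$.

Select the shares of workers $1,\dots,S-1$ in turn from the remaining filters, using $\alpha=1/S,1/(S-1),\dots,1/2$. Each selection changes the number of remaining elements of $F$ per remaining worker by at most $D$. So every worker receives $|F|/S$ elements of $F$, up to an error of $SD$.

The set $A$ is covered by $2^p$ disjoint boxes. Moving at most $CL^{2np}$ filters therefore makes the shares equal in size. After this, every box has imbalance at most $K_0=CL^{2np}$.

Finally, the identity $\sigma(x)=\int_0^\infty\mathbb I\{x>h\}\,dh$ and Lemma 2(a) give

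$$\Big\|\sum_{r\in A}\chi_r^sz_r\Big\|\le CLK_0.\tag{6}$$

### B.2 Switches

Let $\Theta$ be the set of types of positive probability. Put $V=\sum_{\theta\in\Theta}\mathrm{range}(J_\theta)$ and $\nu=\dim V$. Almost surely all $z_r$ lie in $V$. If $\nu=0$, no correction is needed, so assume $\nu\ge1$.

A *packet* is a list of $|\Theta|$ filters, and its value is the sum of their $z_r$. With positive probability, the list runs through the types of $\Theta$ in a prescribed order. On that event, the value is a linear image onto $V$ of a vector whose density is bounded below on some ball. Hence the law of the value dominates a positive multiple of Lebesgue measure on a ball of $V$.

A *switch* consists of two disjoint packets, one held by a worker $s<S$ and one by worker $S$. Flipping the switch exchanges them. This adds the difference $g$ of their values to the sum held by worker $s$.

The law of $g$ dominates a positive multiple of Lebesgue measure on a ball around $0$. Choose linear coordinates on $V$ in which this ball contains $[-1,1]^\nu$. On an enlarged probability space, disjoint switches are then independently *good* with probability $c$. Given which switches are good, their vectors $g$ are independent and uniform on $[-1,1]^\nu$.

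**Lemma 3.** *Put $G=L^{\nu+6}$ and $q=\lceil\ln m/\ln L\rceil$. Overwhelmingly, in a group of $G$ disjoint switches, every $z\in[-1,1]^\nu$ is within $2/m$ in sup norm of the sum of the vectors $g$ of some $q$ switches.*

*Proof.* By (5), overwhelmingly at least $L^{\nu+5}$ switches are good. Arrange good switches into $L^2$ disjoint arrays, each with $q\le L$ rows and $\mu=L^{\nu+2}$ columns.

Fix $z$ and one array. Let $X$ count the choices of one entry per row whose sum is within $1/m$ of $z$.

The density of a sum of $q$ uniform variables on $[-1,1]$ is symmetric, unimodal and supported on $[-q,q]$. For large $q$, it has mass at least $1/2$ outside $[-2,2]$. It is therefore at least $1/(4q)$ on $[-2,2]$. So each choice succeeds with probability $\pi\ge(2qm)^{-\nu}$.

Choices without a common entry are independent. Any two distinct choices both succeed with probability at most $\pi m^{-\nu}$, as we see by integrating first over an entry used by only one of them. Each choice overlaps at most $q\mu^{q-1}$ others. Since $\mu^q\ge m^{\nu+2}$,

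$$\mathbb P(X=0)\le\frac{\operatorname{Var}X}{(\mathbb EX)^2}\le\frac1{\mu^q\pi}+\frac{qm^{-\nu}}{\mu\pi}\le(2L)^\nu\big(m^{-2}+L^{-\nu-1}\big)\le\frac12.$$

All the arrays fail with probability at most $2^{-L^2}$. A union bound over a grid of mesh $1/m$ completes the proof. ∎

Exhaustive search finds these switches, because there are at most $G^q\le(mL)^{\nu+6}$ candidates.

### B.3 Matching the outputs

Let $R=L^{C_1}$, where $C_1$ is a large integer. For each $s<S$, reserve $R$ groups of $G$ switches, using indices fixed in advance. Pad the reserve so that all workers hold equally many of its filters. Its size is then $m_0\le CRG$. Deal the other filters as in B.1.

Put $Z_s=\sum_r\chi_r^sz_r\in V$. By sub-Gaussian concentration, the reserve overwhelmingly contributes at most $L\sqrt{m_0}$ to $\|Z_s\|$. Together with (6), this gives

$$\|Z_s\|_\infty\le CL\big(K_0+\sqrt{RG}\big)\le R$$

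in the coordinates of B.2, once $C_1$ is large enough.

In each of the $R$ groups of worker $s$, flip $q$ switches whose vectors sum to within $2/m$ of $-Z_s/R$. Only $Z_s$ and $Z_S$ change. Afterwards $\|Z_s\|\le CR/m$ for all $s<S$. The same bound holds for $s=S$, because $\sum_sZ_s=0$.

Since $\tau\le\sqrt m$, the second quantity in (4) is at most $CR/\sqrt m\le1$. The first is at most $K_0+m_0\le L^C$. ∎

## C Proof of Theorem 1

We work on the event of Lemma 2, with an $L^C$-balanced split. The rest of the argument is deterministic, so it holds for all labels at once.

The symbol $\Gamma$ denotes $\exp(CT(T+\ln\ln m))$, with $C$ increasing finitely many times. We choose $c$ last, so that $\Gamma\le m^{1/10}$ for $T\le c\sqrt{\ln m}$.

### C.1 Tracking the residuals

Put $\delta_t=\max_s\|e_t^s-\hat e_t\|$ and $\Delta_t=\sum_{t'<t}\delta_{t'}$. Call a filter *faithful* if it has the same type in both runs at every step $t\le T$.

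**Lemma 4.** *Up to step $T$, every filter moves by at most $\Gamma$ in either run. Moreover, $\Delta_{T+1}\le\Gamma/m$, and at most $\Gamma$ filters are unfaithful.*

*Proof.* Let $\Lambda_t$ be the largest displacement in either run up to step $t$. By Lemma 2(a) and (4), all residuals at step $t$ have norm at most $CL+\sqrt n\Lambda_t$. Hence $\Lambda_t\le C^tL$.

Consider a box $Q$ from Lemma 1, with shift $b$. For any patch $x$,

$$\sum_{r\text{ in }Q}\chi_r^s\big[\sigma(\langle v_r+b,x\rangle)-\sigma(\langle v_r,x\rangle)\big]=\int_0^{\langle b,x\rangle}\sum_{r\text{ in }Q}\chi_r^s\,\mathbb I\{\langle v_r,x\rangle\ge-h\}\,dh.$$

The integrand is the imbalance of a box, so the integral has absolute value at most $L^C\Lambda_t$. The signs $a_r$ are constant on $Q$. Summing over patches and boxes, and using the second part of (4), we get

$$\Big\|\sum_r\chi_r^s\phi_r(\hat v_{r,t})\Big\|\le C^tL^C.$$

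Subtracting the residuals in (1) and (2) gives

$$e_t^s-\hat e_t=\frac1m\sum_{r\in P_s}\big[\phi_r(v_{r,t})-\phi_r(\hat v_{r,t})\big]+\frac1m\sum_r\chi_r^s\phi_r(\hat v_{r,t}).\tag{7}$$

Therefore $\delta_t\le\sqrt n\,\mathcal E_t+C^tL^C/m$.

If the types of filter $r$ agree before step $t$, then

$$\|v_{r,t}-\hat v_{r,t}\|\le\sqrt n\,\Delta_t.\tag{8}$$

If they first disagree at step $t$, then some nonzero patch $x$ has $|\langle\hat v_{r,t},x\rangle|\le\sqrt n\Delta_t$. Apply Lemma 2(b) to each of the at most $N^t$ shifts. It follows that at most $C^t(m\Delta_t+L^2)$ filters have disagreed by step $t$.

Each such filter has error at most $2\Lambda_t$. Thus

$$\mathcal E_t\le\sqrt n\Delta_t+2\Lambda_tC^t(\Delta_t+L^2/m),$$

and consequently

$$\Delta_{t+1}+1/m\le C^{t+1}L^C(\Delta_t+1/m).$$

Multiplying these inequalities from $\Delta_0=0$ gives $\Delta_{T+1}\le\Gamma/m$. The bound on unfaithful filters follows from the count above. ∎

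### C.2 From weights to tickets

By (8), a faithful filter has error at most $\Gamma/m$. The at most $\Gamma$ other filters each have error at most $\Gamma$. We also have

$$\|W_T-\hat W_T\|_F^2=\frac1m\sum_r\|v_{r,T}-\hat v_{r,T}\|^2,\qquad\|u_t-\hat u_t\|\le\delta_t.$$

This proves the bounds on $\mathcal D_T$ and $\mathcal E_T$.

If two faithful filters are inverted, their dense norms differ by at most $2\Gamma/m$. Lemma 2(c), applied to the at most $N^{2T}$ pairs of shifts, bounds the number of such pairs by $\Gamma m/\tau$.

In any inverted pair, the initial norms differ by at most $2\Gamma$. By Lemma 2(b), the unfaithful filters therefore belong to at most $\Gamma m/\tau$ inverted pairs in total. Now (3) gives $\bar M_T\le\Gamma/\tau$.

Finally, fix $k$. Let $A$ be the set of filters that are only in the dense ticket, and $A'$ the set that are only in the other ticket. Both have size $M_T(k)$, and every pair in $A\times A'$ is inverted.

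If $A'$ contains no faithful filter, then $M_T(k)\le\Gamma$. Otherwise, the faithful members of $A$ have dense norms in one interval of length $4\Gamma/m$. Lemmas 1 and 2(b) then give $|A|\le\Gamma$. ∎

## D Proof of Theorem 2

### D.1 Residuals at all times

Here $\tau$ is of order $\sqrt m$. Call $r$ *marginal* if $|\langle v_r,x\rangle|\le L^2$ for some nonzero patch $x$. By Lemma 2(b), there are at most $C\sqrt mL^2$ marginal filters. Every other filter keeps its type while its displacement is at most $L^2$.

Put $H=\frac1{Sm}\sum_rJ_r(v_r)J_r(v_r)^\top$. By Hoeffding's inequality, $\lambda_{\min}(H)\ge3\lambda_0/(4S)$ overwhelmingly. Also $\eta\|H\|\le1$. Each type is a box, so the kernel $\frac1m\sum_{r\in P_s}J_r(v_r)J_r(v_r)^\top$ of each worker is within $L^C/m$ of $H$.

As long as all displacements are at most $L^2$, each residual sequence in (1) and (2) therefore satisfies

$$e_{t+1}=(I-\eta H)e_t+\zeta_t,\qquad\|\zeta_t\|\le CL^2m^{-1/2}\|e_t\|.\tag{9}$$

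Put $\rho=1-\eta\lambda_0/(2S)$. Suppose $\|e_{t'}\|\le\rho^{t'}\|e_0\|$ for all $t'\le t$ and all these sequences. Then all displacements through step $t+1$ are at most $CL<L^2$, and (9) extends the bound to $t+1$. By induction, (9) and $\|e_t\|\le CL\rho^t$ hold at all times.

Subtracting two instances of (9) gives

$$\delta_{t+1}\le\rho\delta_t+CL^3m^{-1/2}\rho^t.$$

Take $T=\lfloor c\sqrt{\ln m}\rfloor$ and $\epsilon=L^3\rho^T$, so that $\epsilon=m^{-o(1)}$. Lemma 4 gives $\Delta_{T+1}\le m^{-9/10}$. Summing the last display over $t\ge T$ then gives

$$\sum_{t\ge0}\delta_t\le C\epsilon m^{-1/2}.$$

### D.2 Counting inversions

At every step, the filters fall into three classes.

- Nonmarginal filters never change type. By (8), their error is at most $C\epsilon m^{-1/2}$. Their dense displacements take at most $N$ values.
- Faithful marginal filters have error at most $C\epsilon$, because every filter moves by at most $CL\rho^T$ after step $T$.
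- At most $m^{1/10}$ filters are unfaithful, and each has error at most $CL$.

Hence $\mathcal D_t\le CL^2(\epsilon^2m^{-1/2}+m^{-9/10})$, which proves the first claim.

By Lemma 2(c), at most $CL\epsilon m$ nonmarginal pairs are inverted. By Lemma 2(b), a faithful marginal filter is inverted with at most $C\epsilon\sqrt m$ nonmarginal filters. This contributes at most $CL^2\epsilon m$ pairs.

In any inverted pair, the initial norms differ by at most $CL$. So unfaithful filters contribute at most $CLm^{3/5}$ pairs.

It remains to count pairs of marginal filters. Fix an interval $I$ of length $CL$, and suppose that $r$ is marginal for $x$ and $\|v_r\|\in I$. The component of $v_r$ along $x$ then has size at most $CL^2$. The norm of the orthogonal component lies in a fixed interval of length $CL^2$.

The two components are independent and $d\ge2$, so this has probability at most $CL^4/m$. By (5) and a grid, overwhelmingly every such interval contains the norms of at most $CL^4$ marginal filters. Marginal pairs thus contribute at most $C\sqrt mL^6$ inversions.

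By (3), $\bar M_t\le CL^2\epsilon$. This is at most $e^{-c\sqrt{\ln m}}$ after decreasing $c$. ∎

## E Proof of Theorem 3

Put $\gamma=2/5$ and $\gamma'=3/10$. In the example,

$$\phi(v,a)=\gamma a_1\sigma(v)+\gamma'a_2\sigma(-v).$$

The slope $J$ is $\gamma a_1$ for $v>0$ and $-\gamma'a_2$ for $v<0$. At $v=0$ it is their sum, so $0.1\le|J|\le0.7$ everywhere.

Since $\mathbb Ez_r^2=1/8$, Chebyshev's inequality gives $|\hat u_0|\le1$ with probability at least $31/32$. We work on this event and on that of Lemma 2.

For parts (i) and (ii), we use the labels $y=\hat u_0+\beta$ with $\beta\in[1,2]$. We have $\hat e_0=-\beta$ and $|\hat e_{t+1}-\hat e_t|\le0.14|\hat e_t|$. Hence $\hat e_t\in[-3,-1/2]$ for $t\le2$.

The weight $\hat v_{r,1}=v_r+\eta J_r(v_r)\beta$ vanishes at the *breakpoint*

$$\beta_r=-\frac{v_r}{\eta J_r(v_r)}.$$

The breakpoints are i.i.d. with density at most $C/\tau$. Call $r$ *special* if $a_r=(1,-1)$ and $v_r<0$. For any interval $I\subseteq[1,2]$, a filter is special and has its breakpoint in $I$ with probability at least $c|I|/\tau$.

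### E.1 Crossing pairs and part (iii)

Call $(r,r')$ a *crossing pair* if $v_r,v_{r'}\ge20$, $a_{r1}=1$ and $a_{r'1}=-1$. Its *crossing point* is $(v_{r'}-v_r)/(2\gamma)$.

Suppose both filters are driven by the same residuals, and that $\alpha_t=-\eta\sum_{t'<t}e_{t'}$ stays in $[-10,10]$. Their norms are then $v_r+\gamma\alpha_t$ and $v_{r'}-\gamma\alpha_t$. Their order changes exactly when $\alpha_t$ passes the crossing point.

**Lemma 5.** *Fix $c_0>0$ and a set of at least $m/S$ indices. Overwhelmingly, every interval $I\subseteq[-10,10]$ with $|I|\ge c_0/m$ contains the crossing points of at least $cm^2|I|/\tau$ pairs from this set.*

*Proof.* It suffices to treat the cells of a grid of mesh $c_0/(4m)$. Condition on all signs and on the weights with $a_{r1}=1$. Overwhelmingly, these weights satisfy Lemma 2(b), at least $cm$ of them lie in $[30\tau,31\tau]$, and at least $cm$ filters have $a_{r'1}=-1$.

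For each $r'$ of the last kind, count the weights $v_r\in[30\tau,31\tau]$ with $a_{r1}=1$ and $v_{r'}\in v_r+2\gamma I$. Each gives a crossing pair. The counts are independent and at most $CL^2$.

On the relevant range, the density of $v_{r'}$ is at least $c/\tau$. So the total mean is at least $cm^2|I|/\tau\ge c\sqrt m$. Now apply (5) and a union bound. ∎

For part (iii), condition on the random split. Then

$$u_0^1-\hat u_0=\frac{\kappa}{\sqrt m}\sum_r\chi_r^1z_r.$$

By the central limit theorem, this has absolute value at least $c\kappa$ with probability at least $0.99$. By Chebyshev's inequality, $|u_0^1|\le2$ with probability at least $63/64$.

For every label, the values of $\alpha_1$ for worker 1 and for the dense run then lie in $[-5,5]$ and differ by at least $c\kappa$. Lemma 5, applied to $P_1$, gives $cm^2\kappa/\tau=cm^{3/2}$ inverted pairs. By (3), this proves (iii). The failure probabilities sum to less than $0.1$.

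If $|y-\hat u_0|\ge1$, the same lemma gives $cm^2/\tau$ inversions between the dense rankings at steps $0$ and $1$. This proves the claim in the remarks of Section 5.

### E.2 A discontinuity and part (i)

We first show that no split is discontinuous at a breakpoint of the dense run.

**Lemma 6.** *Almost surely, the following holds for every split and every $r_0$. Near the label $y^*=\hat u_0+\beta_{r_0}$, the weights of (1) through step 3 are continuous in $y$, and their ranking at step 3 is constant.*

*Proof.* It suffices to show that, at $y^*$, no $v_{r,t}$ with $t\le2$ vanishes and the numbers $|v_{r,3}|$ are distinct.

Fix the split, the index $r_0\in P_s$, and candidate slopes $J_{r,t}$ for $t\le2$. There are finitely many such choices, and the actual run agrees with one of them. Using $\phi=Jv$, each choice makes all weights and residuals at $y^*$ linear forms in $v_1,\dots,v_m$. A nonzero linear form is almost surely nonzero.

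Let $r\ne r_0$. By induction on $t$, the coefficient of $v_r$ in each residual is $O(1/m)$. Its coefficient is therefore $1+O(1/m)$ in $v_{r,t}$, and $O(1/m)$ in $v_{r',t}$ for $r'\ne r$. So $v_{r,t}$ and $v_{r,3}\pm v_{r',3}$ are nonzero forms.

For $r_0$ itself,

$$v_{r_0,1}=-\frac{\eta J_{r_0,0}}m\sum_r\chi_r^sJ_{r,0}v_r,$$

which is a nonzero form with coefficients $O(1/m)$. The coefficient of $v_{r_0}$ in $e_1^s$ is

$$\frac1{\eta J_{r_0,0}}\Big(1-\frac\eta m\sum_{r\in P_s}J_{r,1}J_{r,0}\Big)+O(1/m).$$

This is bounded away from zero. Hence $v_{r_0,2}=v_{r_0,1}-\eta J_{r_0,1}e_1^s$ is also a nonzero form. ∎

Overwhelmingly, some special filter $r_0$ has $\beta_{r_0}\in(1,2)$. As $\beta$ increases through $\beta_{r_0}$, the residual $\hat e_1$ is continuous, and only $r_0$ changes its type at step 1. Its slope changes from $\gamma'$ to $\gamma$. So $\hat v_{r_0,2}$, which is positive on both sides, jumps by

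$$\omega=\eta|\hat e_1|/10\ge\eta/20.$$

By Lemma 6, $v_{r_0,2}$ does not jump. On one side of $\beta_{r_0}$ we therefore have $\mathcal D_2\ge\omega^2/(9m)$.

The residual $\hat e_2$ jumps by $\gamma\omega/(Sm)$. The dense value of $\alpha_3$ lies in $[0,9]$ and thus jumps by at least $c/m$. Apply Lemma 5 to the middle third of the interval that it skips. At least $cm/\tau$ pairs are ordered differently by the dense run on the two sides of $\beta_{r_0}$.

The ranking of (1) is the same on both sides. So on one side at least half of these pairs are inverted, and (3) gives $\bar M_3\ge c/\tau$.

### E.3 Second differences and part (ii)

Put $h=\tau/m\le m^{-1/2}$. Let $\mathcal G$ be the set of $\beta\in[5/4,7/4]$ with the following property: $[\beta-h,\beta+h]$ contains exactly one breakpoint, which lies in $(\beta,\beta+h)$ and belongs to a special filter.

Each $\beta\in[5/4,7/4]$ belongs to $\mathcal G$ with probability at least

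$$m\cdot\frac{ch}\tau\Big(1-\frac{Ch}\tau\Big)^{m-1}\ge c.$$

Resampling one filter changes the measure $|\mathcal G|$ by at most $4h$. It changes nothing unless the old or new breakpoint lies in $[1,2]$, which has probability at most $C/\tau$. By the Efron–Stein inequality, $\operatorname{Var}|\mathcal G|\le Cmh^2/\tau=o(1)$. So $|\mathcal G|\ge c$ with probability $1-o(1)$.

Fix any split, and define the function of $\beta$

$$\Psi=\sum_r\chi_r^1\phi_r(\hat v_{r,2}).$$

Take $\beta\in\mathcal G$, with special filter $r_0$, and write $\nabla^2f=f(\beta+h)-2f(\beta)+f(\beta-h)$.

On $[\beta-h,\beta+h]$, all the $\hat v_{r,1}$ are affine, and only $\hat v_{r_0,1}$ changes sign. Hence $\hat e_1$ is $C$-Lipschitz there, and $\nabla^2\hat e_1=O(h/m)$. For $r\ne r_0$, the weight $\hat v_{r,2}$ has the same two properties.

It follows that $\nabla^2\phi_r(\hat v_{r,2})=O(h/m)$ for $r\ne r_0$, unless $|\hat v_{r,2}(\beta)|\le Ch$. By Lemmas 1 and 2(b), there are at most $CL^2$ such exceptions, and each contributes $O(h)$. So all filters other than $r_0$ contribute $O(hL^2)=o(1)$ to $\nabla^2\Psi$.

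For $r_0$ we have

$$\nabla^2\phi_{r_0}(\hat v_{r_0,2})=\gamma\eta|\hat e_1(\beta)|/10+O(h),\qquad|\chi_{r_0}^1|\ge1/S.$$

Thus $|\nabla^2\Psi|\ge4c_1$ for a constant $c_1\in(0,1]$. It follows that $|\Psi|\ge c_1$ at one of $\beta-h$, $\beta$ and $\beta+h$. The labels with $|\Psi|\ge c_1$ therefore have measure at least $|\mathcal G|/3$.

Take such a label, and suppose that $\mathcal E_2\le c_1/(2m)$, since otherwise we are done. By (7), $|e_2^1-\hat e_2|\ge c_1/(2m)$.

At most $\sqrt m$ filters have error at least $m^{-1/2}$ at step 2. By Lemmas 1 and 2(b), at most $C\sqrt m$ filters have $|\hat v_{r,2}|\le m^{-1/2}$. So at least $m/(2S)$ filters of $P_1$ have the same nonzero sign in both runs at step 2.

For each of these filters, the next updates in the two runs differ by at least $\eta\gamma'c_1/(2m)$. Therefore

$$\mathcal E_2+\mathcal E_3\ge\frac{\eta\gamma'c_1}{4Sm}.$$

The events used for (i) and (ii) do not depend on the split. They hold together with probability at least $31/32-o(1)>0.9$. ∎
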